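# A sharp AUC ceiling for ultra-imbalanced linear classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2024) compare losses for imbalanced learning by how fast their statistical information decays as the minority prior $\pi$ tends to zero. We determine how much this rate can buy for population-level linear classifiers on two Gaussian classes. Consider any fixed, positive, differentiable convex loss that vanishes in the limit of confident correct predictions and grows at most exponentially. If its Bayes risk is $\pi^{\alpha+o(1)}$, then its worst-case efficiency, the fraction of the optimal $\Phi^{-1}(\mathrm{AUC})$ that it retains as $\pi\to0$, is at most $2\sqrt{\alpha(1-\alpha)}$. The hard instances are planar, independent of $\pi$, and can be arbitrarily well separated. For $0<\alpha<1$ the alpha loss attains the bound. So no loss in the class with the same rate improves on it, and decay slower than $\sqrt\pi$ lowers the ceiling. Losses in the class with polynomial growth have worst-case efficiency zero. Convexity is essential: we construct a bounded, smooth, monotone loss with the decay rate of the square loss whose global minimizers are asymptotically AUC-optimal on every Gaussian pair.

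## 1 Introduction

### 1.1 Motivations and contributions

In *ultra-imbalanced classification* (UIC), the class distributions and the loss stay fixed while the minority prior $\pi$ tends to zero. Jin et al. [2024] study this regime in two ways. First, they compute limiting linear classifiers on Gaussian data, and find that the exponential loss is AUC-optimal when each class is a single Gaussian. Second, they attach to each loss an $f$-function, derived from statistical information, and read slow decay of this function as resistance to imbalance. The rate is $\pi\log(1/\pi)$ for cross entropy, and $\pi^\alpha$ for the alpha loss and for their tunable boosting loss (TBL).

These analyses are connected only through examples. The $f$-function does not change when the score is reparametrized, but the learned linear classifier does. A better loss might therefore combine any decay rate, or a bounded gradient, with the AUC of the exponential loss. We show that this is impossible for a broad class of convex losses, and possible without convexity.

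- **A ceiling.** Every standard convex loss (Definition 2) with decay exponent $\alpha$ has worst-case Gaussian efficiency at most $2\sqrt{\alpha(1-\alpha)}$. We assume no link function, no regular variation, and no convergence of the learned classifier. The alpha loss attains the bound for $0<\alpha<1$, and so does TBL throughout the parameter grid of Jin et al.
- **The cost of moderate growth.** A standard convex loss whose minority part grows at most polynomially has worst-case efficiency zero. One such loss has exactly the statistical information of the exponential loss.
- **A non-convex escape.** For every $\alpha\in(0,1]$ we construct a smooth, monotone, Lipschitz loss with exponent $\alpha$ whose global minimizers are asymptotically AUC-optimal on all Gaussian pairs. For $\alpha=1$ it is bounded.

### 1.2 Related literature

**Infinite imbalance:** Owen [2007] found the limit of logistic regression, and Bach et al. [2006] studied extreme cost asymmetry for Gaussian mixtures. Sei [2014] derived limiting binomial regression models for links in an extreme-value domain of attraction. Apart from Jin et al., the closest work is that of Glasserman and Li [2021]. They identify the limiting classifier for convex losses with the logistic link and a suitably regular exponential or subexponential tail. These results pass from assumptions on the tail to the classifier. Our main argument goes the other way: it starts from an AUC guarantee and deduces constraints on the tail.

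**Gaussian discriminants:** Anderson and Bahadur [1962] described the admissible linear rules for unequal covariances, and Su and Liu [1993] found the AUC-optimal direction. The constant $2\sqrt{\alpha(1-\alpha)}$ comes from the Kantorovich inequality, which Bickel and Levina [2004] used to analyze linear rules with a misspecified covariance. Our attainment result combines these known ingredients. The new part is that the same constant bounds all standard convex losses with a given rate.

**Limits of convex surrogates:** Many losses share one $f$-divergence [Nguyen et al., 2009; Reid and Williamson, 2011]. Long and Servedio [2010] and Ben-David et al. [2012] give lower bounds on the classification error of convex surrogates, using discrete distributions. Our instances are nondegenerate Gaussians, on which a convex loss can be exactly optimal.

## 2 Decay of statistical information and AUC

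### 2.1 Formulation

A loss is a pair $\ell=(\ell_+,\ell_-)$ of functions of the score $s=w^\top X+b$, charged to the minority and the majority respectively. A loss on probabilities is composed with the sigmoid.

A *Gaussian pair* consists of a minority $P=N(\mu_+,\Sigma_+)$ and a majority $Q=N(\mu_-,\Sigma_-)$, with positive definite covariances and $\delta=\mu_+-\mu_-\ne0$. With $\rho=\pi/(1-\pi)$, the learned classifier $(w_\pi,b_\pi)$ minimizes
$$R_\rho(w,b)=\rho\,\mathbb E_P\,\ell_+(s)+\mathbb E_Q\,\ell_-(s).$$

The pointwise Bayes risk is $\underline L(\pi)=(1-\pi)V(\rho)$, where $V(\rho)=\inf_s\{\rho\ell_+(s)+\ell_-(s)\}$. The $f$-function is
$$f^\pi(t)=\underline L(\pi)-(\pi t+1-\pi)\,\underline L\Big(\frac{\pi t}{\pi t+1-\pi}\Big).$$
All losses below have $\inf\ell_-=0$, so $f^\pi(0)=\underline L(\pi)$.

**Definition 1.** A loss has *decay exponent* $\alpha\in[0,1]$ if $f^\pi(0)=\pi^{\alpha+o(1)}$ as $\pi\to0$.

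**Definition 2.** A loss is *standard convex* if $\ell_\pm$ are positive, convex and continuously differentiable, $\ell_+(+\infty)=\ell_-(-\infty)=0$, and $\ell_\pm(s)\le Ce^{C|s|}$ for some $C$.

Such a loss has a unique risk minimizer, and $w_\pi^\top\delta>0$ (Appendix A). The loss never depends on $\pi$. Additive logit adjustment is still covered, because the intercept absorbs it. Prior-dependent class weights are not covered.

The AUC of $w$ is $\Phi(d(w))$, where $\Phi$ is the standard normal distribution function and
$$d(w)=\frac{w^\top\delta}{\sqrt{w^\top(\Sigma_++\Sigma_-)w}}.$$
The maximum $d^*$ is attained at $w=(\Sigma_++\Sigma_-)^{-1}\delta$. Write $\mathrm{AUC}^*=\Phi(d^*)$.

**Definition 3.** The *efficiency* of $\ell$ on $(P,Q)$ is
$$\operatorname{eff}(\ell;P,Q)=\liminf_{\pi\to0}\,d(w_\pi)/d^*.$$
The *worst-case efficiency* $\mathcal E(\ell)$ is its infimum over Gaussian pairs in all dimensions.

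### 2.2 A motivating case: the alpha loss and TBL

Let $0<\alpha<1$ and $k=1/\alpha-1$. TBL with damping parameter $\beta$, called $C$ by Jin et al., is
$$\ell_\pm(s)=\frac{(1+e^{\mp s})^k-1}{k}\,\exp\Big(-\frac{\beta}{1+e^{\pm s}}\Big).\tag{1}$$
The case $\beta=0$ is the alpha loss [Sypherd et al., 2022]. It equals the exponential loss at $\alpha=1/2$.

**Theorem 4.** *Suppose that $\beta=0$, or that $\alpha\ge1/2$ and $0\le\beta\le1$. Then (1) is standard convex, has decay exponent $\alpha$, and satisfies $\mathcal E(\ell)\ge2\sqrt{\alpha(1-\alpha)}$.*

The limiting direction is $((1-\alpha)\Sigma_++\alpha\Sigma_-)^{-1}\delta$, as Jin et al. state for the alpha loss. Appendix A gives a proof for completeness.

### 2.3 A ceiling for standard convex losses

Our main result shows that Theorem 4 cannot be improved by redesigning the loss.

**Theorem 5.** *Let $\ell$ be standard convex, and let $\varepsilon,D>0$.*

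*(i) If $\ell$ has decay exponent $\alpha$, there is a Gaussian pair in $\mathbb R^2$ with $d^*\ge D$ and*
$$\operatorname{eff}(\ell;P,Q)\le2\sqrt{\alpha(1-\alpha)}+\varepsilon.$$

*(ii) If $\ell_+$ grows at most polynomially, there is a Gaussian pair in $\mathbb R^2$ with $d^*\ge D$ and $\operatorname{eff}(\ell;P,Q)\le\varepsilon$.*

Since $D$ is arbitrary and $\log\Phi(-d)\sim-d^2/2$, part (i) gives a polynomial gap in ranking error. For every $\varepsilon>0$, some fixed pair has $\mathrm{AUC}^*\ge1-\varepsilon$ and
$$1-\mathrm{AUC}(w_\pi)\ \ge\ (1-\mathrm{AUC}^*)^{4\alpha(1-\alpha)+\varepsilon}$$
along a sequence $\pi\to0$. By Theorem 4, the power $4\alpha(1-\alpha)$ is sharp.

| Loss | Decay exponent | Worst-case efficiency |
|---|---|---|
| Cross entropy | $1$ | $0$ |
| Alpha loss and TBL, as in Theorem 4 | $\alpha$ | $2\sqrt{\alpha(1-\alpha)}$ |
| Exponential loss | $1/2$ | $1$ |
| Matsushita loss | $1/2$ | $0$ |
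| Non-convex loss (2) | any value in $(0,1]$ | $1$ |

*Table 1: Consequences of Theorems 4, 5 and 6.*

**Remark 1.** The decay rate gives a ceiling but no guarantee. The Matsushita loss $\ell_\pm(s)=\sqrt{1+s^2}\mp s$ [Nock and Nielsen, 2009] becomes $e^{\mp r}$ under $s=\sinh r$. It therefore has the same statistical information as the exponential loss on every task. Its worst-case efficiency is nevertheless zero, by part (ii).

The proof in Appendix B has three steps.

1. An efficiency guarantee forces Gaussian-smoothed versions of $\log|\ell_+'|$ and $\log\ell_-'$ to have comparable slopes.
2. We remove the smoothing. This is the main difficulty, because a Gaussian tail can reach a distant steep part of the loss, which then dominates the local behavior. A covering argument shows that the resulting error is negligible on average.
3. We integrate the comparison of slopes and recover the exponent of the Bayes risk.

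### 2.4 Removing the ceiling with a non-convex loss

For $0<\alpha\le1$ and integers $k\ge1$, set
$$\phi_k(r)=\frac{e^r}{k+e^r},\qquad r_k(s)=\frac{s+100^k}{3^k},\qquad p_k=\frac{e^{(1-\alpha)k}}{k^2},\qquad q_k=\frac{e^{-\alpha k}}{k^2}.$$
Define
$$\ell_+(s)=\sum_{k\ge1}p_k\,\phi_k(-r_k(s)),\qquad \ell_-(s)=\sum_{k\ge1}q_k\,\phi_k(r_k(s)).\tag{2}$$

**Theorem 6.** *The loss (2) is smooth, strictly monotone and $1$-Lipschitz. It meets every condition of Definition 2 other than convexity, and has decay exponent $\alpha$. For every Gaussian pair, global risk minimizers exist for all small $\pi$, and every choice of them satisfies $\mathrm{AUC}(w_\pi)\to\mathrm{AUC}^*$.*

*For $\alpha=1$ the loss is bounded and $f^\pi(t)=\zeta(2)\,\pi(1-t)+o(\pi)$, where $\zeta(2)=\sum_kk^{-2}$.*

Up to a constant, this last $f$-function is that of the square loss, the fastest-decaying entry in the table of Jin et al.

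The construction exploits the drift of the intercept. Near $s=-100^k$, the loss is a constant plus a faint, reweighted copy of the exponential loss. The prior selects a copy with $k\approx\log(1/\pi)$. The constants determine the $f$-function, while the faint copy determines the direction.

## 3 Conclusions and future works

Among standard convex losses with decay exponent $\alpha\in(0,1)$, the best worst-case Gaussian efficiency is exactly $2\sqrt{\alpha(1-\alpha)}$. The alpha loss is thus optimal at each rate, and only the exponent $1/2$ permits AUC-optimality on all Gaussian pairs. Without convexity, every exponent in $(0,1]$ permits it.

These are population statements about linear scores. The hard pair in Theorem 5 may depend on the loss, and the failure is asserted along a sequence of priors. Theorem 6 concerns global minimizers and provides no training algorithm. Finite-sample versions, and the corresponding ceiling for partial AUC, are not addressed here.

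## Appendix A: Preliminaries and proof of Theorem 4

For a standard convex loss write $a=-\ell_+'$ and $c=\ell_-'$. Both are positive and continuous, and grow at most exponentially. The function $a$ is nonincreasing with $a(+\infty)=0$, and $c$ is nondecreasing with $c(-\infty)=0$. The growth bound justifies differentiating under Gaussian expectations.

**The minimizer.** We have $\ell_+(s)\ge a(0)\max(-s,0)$ and $\ell_-(s)\ge c(0)\max(s,0)$. Hence $R_\rho$ is coercive and attains its minimum.

At a stationary point with $w=0$, the $w$-gradient would equal $-c(b)\delta\neq0$. So no minimizer has $w=0$. If $w^\top\delta\le0$, Jensen's inequality and monotonicity give $R_\rho(w,b)\ge R_\rho(0,w^\top\mu_-+b)$. So every minimizer has $w^\top\delta>0$.

If two scores $s,s'$ both minimize the risk, equality in convexity forces $c(s(X))=c(s'(X))$ for all $X$. Comparing the half-spaces $\{c(s)\le v\}$ and $\{c(s')\le v\}$ at two interior values $v$ of the range of $c$ gives $s=s'$.

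**Convexity of (1).** By symmetry it suffices to treat $\ell_+$. Put $p=1/(1+e^{-s})$, $q=1-p$ and $\Lambda=(1-p^k)/k$. Differentiation gives
$$\ell_+''=p^{-k}q\,e^{-\beta q}\,(kq+pT),\qquad T=1-2\beta q+\beta\Lambda(\beta pq+q-p).$$
If $\beta=0$, then $T=1$. Otherwise $k\le1$ and $\beta\le1$, and $q\le\Lambda\le q/p$.

- If $q\ge p$, then $T\ge1-\beta q(3-2q)+\beta^2pq^2$. This decreases in $\beta\in[0,1]$ and equals $p^3$ at $\beta=1$.
- If $q<p$, then $T\ge(p-q)(1-q/p)\ge0$.

The other conditions of Definition 2 are immediate.

**The limit.** As $s\to-\infty$, we have $\ell_-(s)\sim e^s$ and $\ell_+(s)\sim Ae^{-ks}$, with $A=e^{-\beta}/k$. Also $\ell_+(s)\le C(1+e^{-ks})$ and $\ell_-(s)\le C(e^s+e^{Cs})$ for some $C\ge1$. By dominated convergence,
$$\rho^{-\alpha}R_\rho(w,b+\alpha\log\rho)\ \longrightarrow\ A\,\mathbb E_Pe^{-k(w^\top X+b)}+\mathbb E_Qe^{w^\top X+b}.$$
The limit is strictly convex. Its stationary point satisfies $\mu_+-k\Sigma_+w=\mu_-+\Sigma_-w$.

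Pointwise convergence of finite convex functions is locally uniform [Rockafellar, 1970, Theorem 10.8]. As the limit has a unique minimizer, the minimizers converge, and $w_\pi\to w=(k\Sigma_++\Sigma_-)^{-1}\delta$. The same argument restricted to constant scores shows that $\rho^{-\alpha}V(\rho)$ has a positive limit. So the decay exponent is $\alpha$.

**Efficiency.** Choose coordinates with $\Sigma_++\Sigma_-=I$, and let $\Gamma=(1-\alpha)\Sigma_++\alpha\Sigma_-$. Then $\delta$ is a positive multiple of $\Gamma w$, so $d(w)/d^*=w^\top\Gamma w/(|w|\,|\Gamma w|)$.

The spectrum of $\Gamma$ lies between $\alpha$ and $1-\alpha$, so $(\Gamma-\alpha I)(\Gamma-(1-\alpha)I)\preceq0$. Therefore
$$w^\top\Gamma w\ge|\Gamma w|^2+\alpha(1-\alpha)|w|^2\ge2\sqrt{\alpha(1-\alpha)}\,|w|\,|\Gamma w|.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 5

We may take $D$ to be a positive integer. Fix $y>1$ and put $t_0=1/(1+y^2)$. Throughout this appendix we assume:

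> **(H)** There is $\kappa>2y/(1+y^2)$ such that $\operatorname{eff}(\ell;P,Q)\ge\kappa$ for every planar Gaussian pair with $d^*\ge D$.

We shall deduce that $\ell_+$ is not polynomially bounded, and that any decay exponent of $\ell$ lies in $[t_0,1-t_0]$.

This proves the theorem. If (ii) fails, then (H) holds for large $y$, a contradiction. If (i) fails, then (H) holds for some $y$ with
$$2\sqrt{\alpha(1-\alpha)}<\frac{2y}{1+y^2}=2\sqrt{t_0(1-t_0)},$$
which contradicts $\alpha\in[t_0,1-t_0]$.

The phrase "for $x$ far left" means for all $x$ below some threshold. The threshold may depend on the loss and on parameters already fixed, but never on the smoothing scale $\sigma$.

### B.1 Gaussian smoothing

Let $Z$ be standard normal. Let $g$ be positive, continuous and nondecreasing, with $g(-\infty)=0$ and at most exponential growth. For $\sigma>0$ define
$$G(x,\sigma)=\min_\theta\ \log\mathbb E\big[g(x+\sigma Z)e^{-\theta Z}\big],\qquad M(x,\sigma)=\max_{z\ge0}\Big\{\log\frac{g(x+\sigma z)}{g(x)}-z^2\Big\}.$$
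Let $\theta=\theta(x,\sigma)$ be the minimizer. Put $W=Z-\theta$, with positive and negative parts $W^+$ and $W^-$.

**Lemma 7.**

*(a) The minimizer $\theta$ is the unique root of $\mathbb E[Wg(x+\sigma W)]=0$, and $\sigma\mapsto\theta(x,\sigma)$ is an increasing homeomorphism of $(0,\infty)$.*

*(b) $\partial_xG=\theta/\sigma$.*

*(c) $\log g(x-\sigma)+\theta/2-2\le G(x,\sigma)\le\log g(x)+M(x,2\sigma)+1$.*

*(d) $\theta\ge\sqrt{M(x,\sigma)}-3$.*

*(e) $\mathbb E\,g(x+\sigma W)\le g(x)(1+\theta)/\mathbb EW^+$.*

*Proof.* (a) The first-order condition is that
$$\mathbb E[Zg(x+\sigma Z)e^{-\theta Z}]=e^{\theta^2/2}\,\mathbb E[Wg(x+\sigma W)]$$
vanishes. The left side is continuous, and decreases strictly in $\theta$ from $+\infty$ to $-\infty$.

Its integrand is nondecreasing in $\sigma$. The expectation increases strictly in $\sigma$, since otherwise $g(x+\cdot)$ would be invariant under a dilation and hence constant. At $\sigma=0$ the root is $0$. For fixed $\theta$ the expectation is positive for large $\sigma$, because $g(-\infty)=0$. This proves (a).

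(b) With $m=x-\sigma\theta$, the objective equals $\log\mathbb Eg(m+\sigma Z)+(x-m)^2/(2\sigma^2)$. Its minimizer in $m$ is unique and continuous in $x$. The envelope theorem gives (b).

(c) For the lower bound, restrict to $-1\le Z\le-1/2$, which has probability greater than $e^{-2}$. For the upper bound, take $\theta=0$ and use $g(x+\sigma Z)\le g(x)e^{M(x,2\sigma)+Z^2/4}$ and $\mathbb Ee^{Z^2/4}=\sqrt2$.

(d) By (a),
$$\mathbb E[W^+g(x+\sigma W)]=\mathbb E[W^-g(x+\sigma W)]\le g(x)(1+\theta).\tag{3}$$
For $z\ge0$, the event $z+1\le W\le z+2$ shows that the left side is at least $g(x+\sigma z)e^{-1-z^2-(\theta+2)^2}$. Hence $M\le(\theta+2)^2+\theta+1\le(\theta+3)^2$.

(e) The variables $W^+$ and $g(x+\sigma W)$ are nondecreasing functions of $W$, so their covariance is nonnegative. Apply (3). ∎

Write $G_-,\theta_-,M_-$ for these quantities with $g=c$ at the point $x$. Write $G_+,\theta_+,M_+$ for them with $g(s)=a(-s)$ at the point $-x$. Thus $\partial_xG_+=-\theta_+/\sigma$.

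Define atomless measures by
$$\nu_+[x,x']=\log\frac{a(x)}{a(x')},\qquad\nu_-[x,x']=\log\frac{c(x')}{c(x)}.$$
Then $M_+$ looks to the left and $M_-$ looks to the right:
$$M_+(x,\sigma)=\max_{z\ge0}\{\nu_+[x-\sigma z,x]-z^2\},\qquad M_-(x,\sigma)=\max_{z\ge0}\{\nu_-[x,x+\sigma z]-z^2\}.$$
Note that $\nu_-(-\infty,0]=\infty$. So moving right across a bounded amount of $\nu_-$-mass preserves being far left.

### B.2 The hard Gaussian pairs

**Lemma 8.** *For every $H>0$, for $x$ far left, for all $\sigma>0$ and both choices of sign,*
$$y\,\theta_\pm(x,y\sigma)\ \ge\ \min\{\theta_\mp(x,\sigma),H\}-D.\tag{4}$$

*Proof.* Fix an integer $q\ge D$. For $0<\eta<y^{-2}$, let $\Sigma_+=\operatorname{diag}(1,\eta)$ and $\Sigma_-=\operatorname{diag}(\eta,1)$. Write $\Sigma_t=t\Sigma_++(1-t)\Sigma_-$ and $\|v\|_\pm^2=v^\top\Sigma_\pm v$. Set
$$v_{t_0}=\frac{q\,\big(\sqrt{y^2-\eta},\ \sqrt{1-\eta y^2}\big)^\top}{(1-t_0)\sqrt{1-\eta^2}},\qquad\delta=\Sigma_{t_0}v_{t_0},\qquad v_t=\Sigma_t^{-1}\delta.$$
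Direct calculation gives
$$\|v_{t_0}\|_+=y\|v_{t_0}\|_-,\qquad t_0\|v_{t_0}\|_+=q/y,\qquad(1-t_0)\|v_{t_0}\|_-=q.\tag{5}$$

For this pair, $d(v)/d^*$ is the cosine of the angle between $v$ and $\delta$. As $\eta\to0$, we have $\delta\to(q/y,q)^\top$, and the direction of $v_{t_0}$ tends to that of $(y,1)^\top$. Their cosine tends to $2y/(1+y^2)$. Fix $\eta$ so small that $d^*\ge D$ and $d(v_{t_0})/d^*<\kappa$.

The ratio of the first coordinate of $v_t$ to the second decreases in $t$, and $v_{1/2}$ is parallel to $\delta$. Hence
$$d(v_t)/d^*\le d(v_{t_0})/d^*<\kappa\qquad(0<t\le t_0).\tag{6}$$

Suppose that $x\le0$ and $\sigma>0$ satisfy
$$\theta_-(x,\sigma)\ge q,\qquad\theta_+(x,y\sigma)\le q/y.\tag{7}$$
We construct a prior at which the learned direction is one of those in (6).

By Lemma 7(a), there are continuous positive functions $\lambda_\pm(t)$ on $(0,t_0]$ with
$$\theta_+(x,\lambda_+\|v_t\|_+)=t\|v_t\|_+,\qquad\theta_-(x,\lambda_-\|v_t\|_-)=(1-t)\|v_t\|_-.$$
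By (5) and (7), $\lambda_+(t_0)\ge\lambda_-(t_0)$. As $t\to0$, $\lambda_+$ tends to zero while $\lambda_-$ has a positive limit. So the two take a common value $\lambda$ at some $t\in(0,t_0]$.

Put $w=\lambda v_t$, $\sigma_\pm=\|w\|_\pm$ and $\theta_\pm=\theta_\pm(x,\sigma_\pm)$. Then
$$\frac{\theta_+}{\sigma_+}\Sigma_+w+\frac{\theta_-}{\sigma_-}\Sigma_-w=\Sigma_tv_t=\delta.\tag{8}$$
In particular $w^\top\delta=\theta_+\sigma_++\theta_-\sigma_-$. We can therefore choose $b$ so that the score has mean $x+\theta_+\sigma_+$ under $P$ and mean $x-\theta_-\sigma_-$ under $Q$.

Conditioning $X$ on the score and using Lemma 7(a),
$$\frac{\mathbb E_P[a(s)X]}{\mathbb E_Pa(s)}=\mu_+-\frac{\theta_+}{\sigma_+}\Sigma_+w,\qquad\frac{\mathbb E_Q[c(s)X]}{\mathbb E_Qc(s)}=\mu_-+\frac{\theta_-}{\sigma_-}\Sigma_-w.$$
These vectors agree by (8). So $(w,b)$ is stationary for $R_\rho$ with $\rho=\mathbb E_Qc(s)/\mathbb E_Pa(s)$, and is its unique minimizer.

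The numbers $\theta_\pm$ are bounded by a constant $\bar\theta$ depending only on the pair. Thus $\mathbb E_Pa(s)\ge a(0)\Phi(-\bar\theta)$, and Lemma 7(e) gives $\rho\le Cc(x)$. If (7) had solutions with $x\to-\infty$, then $\rho\to0$, and (6) would contradict (H). So (7) has no solution for $x$ far left.

Swapping the coordinates of $\delta$ and replacing $t$ by $1-t$ gives the same conclusion with $\theta_+$ and $\theta_-$ exchanged in (7). The bound on $\rho$ is unchanged.

Apply these conclusions to the finitely many integers $q\in[D,H]$. If the minimum in (4) is below $D$, then (4) is trivial. Otherwise take $q$ to be its integer part. ∎

### B.3 The two classes share one length scale

For $h>0$ define
$$S_\pm(x,h)=\min_J\frac{|J|}{\sqrt{\nu_\pm(J)-h}}.$$
The minimum is over intervals with $\nu_\pm(J)>h$, of the form $[x-z,x]$ for $+$ and $[x,x+z]$ for $-$. It is $\infty$ if no such interval exists. Otherwise it is positive and attained, because $\nu_\pm(J)$ grows at most linearly in $z$. We call a minimizer an *optimal interval*.

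The function $S_\pm$ is nondecreasing in $h$, and $S_\pm(x,h)\le\sigma$ if and only if $M_\pm(x,\sigma)\ge h$.

**Lemma 9.** *There is $h_0=h_0(y,D)$, and for each $K\ge1$ there is $C_K=C_K(y)\ge1$, with the following property. For every $h\ge h_0$ and $x$ far left,*
$$S_\mp(x,Kh)\le C_K\,S_\pm(x,h)<\infty.$$

*Proof.* We prove $S_-(x,Kh)\le C_KS_+(x,h)$. The other inequality is its mirror image, in which all points used lie to the left of $x$. Finiteness then follows, since $S_-(x,h)<\infty$ for $x$ far left.

*Step 1.* We claim that for large $h$, for $x$ far left and all $\sigma$,
$$M_+(x,\sigma)\ge h\ \Longrightarrow\ M_-(x,6y\sigma)\ge h/(7y^2).\tag{9}$$
Let $x'=x+\sqrt h\,\sigma$. If $\nu_-[x,x']\ge2h$, the conclusion is immediate. Otherwise $x'$ is far left too.

For $s\in[x,x']$ we have $M_+(s,2\sigma)\ge h/2$, because $h+z^2-(z+\sqrt h)^2/4\ge h/2$ for all $z$. Lemma 7(d) and (4) with $H=h$ give, for large $h$,
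$$\theta_-(s,2y\sigma)\ge\frac{\sqrt{h/2}-3-D}{y}\ge\frac{\sqrt h}{2y}.$$
Integrate Lemma 7(b) over $[x+2y\sigma,x']$ and bound the endpoint values by Lemma 7(c). For large $h$ this yields
$$\nu_-[x,x']+M_-(x',4y\sigma)\ge\frac{\sqrt h}{2y}\Big(\frac{\sqrt h}{2y}-1\Big)-3\ge\frac h{5y^2}.$$
So $\nu_-[x,x'+4y\sigma z]\ge h/(5y^2)+z^2$ for some $z\ge0$. The squared length of this interval, divided by $(6y\sigma)^2$, is at most $h/(18y^2)+z^2$. Since $1/5-1/18>1/7$, (9) follows.

*Step 2.* Let $\sigma=S_+(x,h)$, which we may assume finite. For any $\xi\ge x$, extending the optimal interval to $\xi$ gives
$$M_+(\xi,\sigma(\xi))\ge h/2,\qquad\text{where }\sigma(\xi)=2\max\{\sigma,(\xi-x)/\sqrt h\}.$$
Start at $\xi_0=x$. As long as $\nu_-[x,\xi_i]<2Kh$, the point $\xi_i$ is far left. Then (9), applied with $h/2$, provides $\xi_{i+1}>\xi_i$ with
$$\nu_-[\xi_i,\xi_{i+1}]\ge\frac h{14y^2}+\frac{(\xi_{i+1}-\xi_i)^2}{(6y\sigma(\xi_i))^2}.$$
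The process stops after $n\le28Ky^2+1$ steps, with $\nu_-[x,\xi_n]\ge2Kh$.

For $i\le n-2$ we have $\xi_{i+1}-\xi_i\le6y\sigma(\xi_i)\sqrt{2Kh}$, so $\sigma(\xi_{i+1})\le(1+12y\sqrt{2K})\,\sigma(\xi_i)$. Thus $\sigma(\xi_i)\le C'\sigma$ for all $i<n$, with $C'$ depending only on $y$ and $K$. By Cauchy–Schwarz,
$$(\xi_n-x)^2\le n(6yC'\sigma)^2\,\nu_-[x,\xi_n]\le2n(6yC'\sigma)^2\big(\nu_-[x,\xi_n]-Kh\big).\qquad\blacksquare$$

### B.4 Removing the smoothing

Fix $0<\gamma<t_0/22$, and let $N$ be large. Choose points $x_j\downarrow-\infty$ with $(\nu_++\nu_-)[x_j,0]=jN$. Define blocks, their lengths and their scales by
$$I_j=[x_{j+1},x_j],\qquad\tau_j=|I_j|,\qquad\omega_j=S_+(x_j,N).$$
All block indices below are sufficiently large, depending on $N$.

There is a constant $B=B(y,\gamma)\ge1$, **independent of $N$**, such that
$$\omega_j/B\le S_\pm(x,h)\le B\omega_j\qquad(x\in I_j,\ \ \gamma N\le h\le2N).\tag{10}$$
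To see this, apply Lemma 9 with $h=\gamma N$ and $K=2/\gamma$. At any single far-left point, all the quantities $S_\pm(x,h)$ in (10) are then within a factor $C_K^2$ of each other. Shortening optimal intervals gives $S_+(x,N)\le S_+(x_j,2N)$ and $S_-(x_j,N)\le S_-(x,2N)$ for $x\in I_j$. So $B=C_K^4$ works.

In particular, $\omega_{j+1}/\omega_j\in[1/B,B]$.

**Lemma 10.** *For large $N$, we have $\tau_j\ge2\omega_j/B$ and*
$$\nu_\mp(I_j)\le y^2\nu_\pm(I_j)+10y^2\gamma N+2yBD\,\tau_j/\omega_j.$$

*Proof.* Let $r=\omega_j/B$. By (10), $M_\pm(x,r)\le\gamma N$ on $I_j$. So every subinterval $J\subset I_j$ has $\nu_\pm(J)\le\gamma N+|J|^2/r^2$. Taking $J=I_j$ and adding the two bounds gives $\tau_j\ge r\sqrt N/2\ge2r$.

Let $I'=[x_{j+1}+r,x_j-r]$. For $x\in I'$ and $\sigma\le r/2$, Lemma 7(c) gives $\theta_\pm(x,\sigma)\le4\gamma N+8\le2N$, as well as
$$|G_+(x,\sigma)-\log a(x)|\le\gamma N+3,\qquad|G_-(x,\sigma)-\log c(x)|\le\gamma N+3.$$
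Also $\nu_\pm(I_j\setminus I')\le2(\gamma N+1)$. By Lemma 7(b),
$$\Big|\frac1\sigma\int_{I'}\theta_\pm(x,\sigma)\,dx-\nu_\pm(I_j)\Big|\le4\gamma N+8\le5\gamma N.$$
Now integrate (4) over $I'$ with $H=2N$ and $\sigma=r/(2y)$, and divide by $\sigma$. The last estimate applies at both scales $\sigma$ and $y\sigma$, and gives
$$y^2\big(\nu_\pm(I_j)+5\gamma N\big)\ge\nu_\mp(I_j)-5\gamma N-D\tau_j/\sigma.\qquad\blacksquare$$

An individual error $\tau_j/\omega_j$ may be very large. The next lemma controls its average over suitable runs of blocks.

Let $J_j^+$ be optimal for $S_+(x_j,N)$, and let $J_j^-$ be optimal for $S_-(x_{j+1},N)$. Put $m_j^\pm=\nu_\pm(J_j^\pm)/N>1$. Both intervals contain $I_j$, and by (10),
$$|J_j^\pm|\le B\omega_j\sqrt{Nm_j^\pm}.\tag{11}$$

**Lemma 11.** *Let $n_i=\lceil m_i^+/4\rceil$. Then $\omega_j\le\sqrt2\,\omega_i$ for $i\le j<i+n_i$, and*
$$\sum_{j=i}^{i+n_i-1}\frac{\tau_j}{\omega_j}\le120B^3\sqrt N\,n_i.$$

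*Proof.* For $j<j'$ we have two implications:
$$j'-j\le m_j^+/4\ \Longrightarrow\ I_{j'}\subset J_j^+\ \text{ and }\ \omega_{j'}\le\sqrt2\,\omega_j,\tag{12}$$
$$j'-j\le m_{j'}^-/4\ \Longrightarrow\ I_j\subset J_{j'}^-\ \text{ and }\ \omega_j\le\sqrt2B^2\omega_{j'}.\tag{13}$$
For (12), note that $m=m_j^+\ge4$. Delete $[x_{j'},x_j]$ from $J_j^+$. The remaining interval ends at $x_{j'}$ and has $\nu_+$-mass at least $3mN/4\ge N+mN/2$. So it contains $I_{j'}$, and using it in the definition of $\omega_{j'}$ gives the bound. For (13), the mirror argument gives $S_-(x_{j+1},N)\le\sqrt2\,S_-(x_{j'+1},N)$, and we apply (10).

The first assertion follows from (12). Write $n=n_i$. All $n$ blocks in the sum lie in $J_i^+$, and $m_i^+\le4n$. By (11) and (13), the indices with $m_j^-\ge4n$ contribute at most $3B^3\sqrt{nN}$ to the sum.

Every other index has $m_j:=\min(m_j^+,m_j^-)<4n$. Assign it the type $(k,\pm)$ if $m_j=m_j^\pm\in[2^k,2^{k+1})$, breaking ties arbitrarily. Here $k\ge0$ and $2^k<4n$.

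Fix a type. Cut the $n$ indices into consecutive groups of size $\lceil2^{k-2}\rceil$, the last possibly shorter. There are at most $8n2^{-k}$ groups.

Both (12) and (13) apply to any two indices of this type in one group. So their scales agree within a factor $\sqrt2B^2$. Their blocks also lie in a single interval: $J_j^+$ for the smallest such $j$ if the sign is $+$, and $J_j^-$ for the largest if the sign is $-$. By (11), these indices contribute at most $2B^32^{k/2}\sqrt N$.

Summing over groups and types, the total is at most
$$3B^3\sqrt{nN}+32B^3n\sqrt N\sum_{k\ge0}2^{-k/2}\le120B^3n\sqrt N.\qquad\blacksquare$$

### B.5 Recovering the decay exponent

Since $B$ does not depend on $N$, we can fix $N$ so large that
$$240yB^4D\sqrt N\le y^2\gamma N,\qquad\log B\le\gamma t_0N/2.$$
From now on, constants $C$ and $O(1)$ may depend on everything fixed so far.

Take $i_0$ large, and set $i_{l+1}=i_l+n_{i_l}$ and $u_l=i_lN$. Sum Lemma 10 over $i_0\le j<i_l$ and use Lemma 11. This gives
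$$\nu_\mp[x_{i_l},0]\le y^2\nu_\pm[x_{i_l},0]+11y^2\gamma u_l+O(1).$$
The two masses add up to $u_l$. Hence, for both signs,
$$\nu_\pm[x_{i_l},0]\ge(t_0-11\gamma)u_l-O(1)\ge t_0u_l/2-O(1).\tag{14}$$

**A bound on the score.** Write $\psi(x)=\nu_-[x,0]=\log(c(0)/c(x))$. Let $x\in I_j$ with $i_l\le j<i_{l+1}$. By (10), Lemma 11 and (14),
$$S:=S_-(x,N)\le\sqrt2B\omega_{i_l}\le CB^{i_l}\le Ce^{\gamma\psi(x)}.$$
Let $[x,x+z]$ be the optimal interval. Since $c$ grows at most exponentially, $z^2\le S^2(\psi(x)+C+Cz)$. Therefore $z\le Ce^{2\gamma\psi(x)}$.

Moving from $x$ to $x+z$ crosses more than $N$ units of $\nu_-$-mass. Repeat this move until $x_{i_0}$ is passed, and sum the resulting geometric series. We obtain
$$|x|\le Ce^{2\gamma\psi(x)}\le C\,c(x)^{-2\gamma}\qquad(x\le0).\tag{15}$$

**Growth of $\ell_+$.** From now on let $x=x_{i_l}$, so that $\psi(x)\le u_l$. By (14) and (15),
$$\ell_+(x-1)\ge a(x)\ge C^{-1}e^{t_0u_l/2}\ge C^{-1}|x|^{t_0/(4\gamma)}.$$
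As $\gamma$ can be arbitrarily small, $\ell_+$ is not polynomially bounded.

**The Bayes risk.** Put $\rho_l=c(x)/a(x)=e^{-u_l}c(0)/a(0)$. The point $x$ minimizes $\rho_l\ell_++\ell_-$, so $V(\rho_l)=\rho_l\ell_+(x)+\ell_-(x)$.

By (15), $c^{3\gamma}$ is integrable on $(-\infty,0]$. Therefore
$$\ell_-(x)=\int_{-\infty}^xc\le C\,c(x)^{1-3\gamma},\qquad\rho_l\ell_+(x)\le c(x)\Big(\frac{\ell_+(0)}{a(0)}+|x|\Big)\le C\,c(x)^{1-2\gamma}.$$
In the other direction, Lemma 10 gives
$$\ell_-(x)\ge\tau_{i_l}e^{-N}c(x)\ge C^{-1}B^{-i_l}c(x)\ge C^{-1}e^{-\gamma u_l}c(x).$$
Together these show that $|\log V(\rho_l)+\psi(x)|\le3\gamma u_l+O(1)$.

By (14), every limit point of $\log V(\rho_l)/\log\rho_l$ lies in $[t_0-14\gamma,\ 1-t_0+14\gamma]$. If $\ell$ has decay exponent $\alpha$, letting $\gamma\to0$ gives $\alpha\in[t_0,1-t_0]$. This completes the proof of Theorem 5. ∎

## Appendix C: Proof of Theorem 6

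The series (2) converge locally uniformly, since $\phi_k(r)\le\min(1,e^r)$. Each $\phi_k$ is a translated sigmoid, and $\sum_kp_k3^{-k}\le\zeta(2)$. So the loss is smooth, with derivatives bounded by $\zeta(2)/4<1$. Positivity and strict monotonicity are clear. The limits $\ell_+(+\infty)=\ell_-(-\infty)=0$ follow by dominated convergence.

Fix a Gaussian pair. Put $u=\log(1/\rho)$, $\Delta=\rho^\alpha u^{-3}$ and
$$\Lambda_k=\rho\sum_{j<k}p_j+\sum_{j>k}q_j.$$
For an affine function $r$ of $X$, put
$$F_k(r)=e^{k-u}\,\mathbb E_P[k\phi_k(-r)]+\mathbb E_Q[k\phi_k(r)].$$
The $k$-th terms of (2) contribute exactly $(q_k/k)F_k(r)$ to the risk of the score $s=3^kr-100^k$. For $k=u+O(1)$,
$$q_k/k\asymp\Delta,\qquad C^{-1}u\Delta\le\Lambda_k\le C\rho^\alpha.\tag{16}$$

**Upper bound.** Fix $r$, let $k=u+O(1)$, and take $s=3^kr-100^k$. For $j>k$ we have $r_j(s)\ge30^j-|r|$. For $j<k$ we have $r_j(s)\le3^{k-j}(r-30^k)$, which implies $\phi_j(r_j(s))\le e^{r-30^k}$.

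So the terms $j>k$ of $\ell_+$ and the terms $j<k$ of $\ell_-$ contribute $o(\Delta)$. The remaining terms with $j\ne k$ contribute at most $\Lambda_k$. Since $k\phi_k(r)\le e^r$, this score has risk at most
$$\Lambda_k+\frac{q_k}k\Big(e^{k-u}\,\mathbb E_Pe^{-r}+\mathbb E_Qe^r\Big)+o(\Delta).\tag{17}$$

**Lower bound.** Take any sequence $\rho\to0$ and any scores with risk $R\le\inf R_\rho+o(\Delta)$. By (16) and (17), $R=O(\rho^\alpha)$.

Let $m$ and $\sigma$ be the mean and standard deviation of the score under $Q$. From $\ell_-(m)/2\le R$ we get $m\to-\infty$. From $\ell_-(0)\,Q(s\ge0)\le R$ we get $\sigma\le|m|/\sqrt{\alpha u}$ for small $\rho$.

Under $P$ the score has mean $m+O(\sigma)$ and standard deviation $O(\sigma)$. So there is $\kappa>0$, depending only on the pair and $\alpha$, such that $s\in[2m,m/2]$ with probability at least $1-\rho^\kappa$ under both classes.

Choose $k$ with $100^k/10\le|m|<10\cdot100^k$, so that $k\to\infty$. On the event just described,
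$$-r_j(s)\ge\tfrac1{25}(100/3)^k\quad(j<k),\qquad r_j(s)\ge\tfrac45(100/3)^j\quad(j>k).$$
As $1-\phi_j(z)\le je^{-z}$, the corresponding factors in (2) are all at least $1-e^{-k}$ for large $k$. With $r_\rho=r_k(s)$, we obtain
$$R\ge(1-\rho^\kappa)(1-e^{-k})\Lambda_k+\frac{q_k}kF_k(r_\rho).$$
In particular $q_{k+1}\le\Lambda_k=O(\rho^\alpha)$, which forces $k\ge u/2$ for small $\rho$. Hence
$$R\ge\Lambda_k+\frac{q_k}kF_k(r_\rho)-o(\Delta).\tag{18}$$

**The prior selects $k$.** We have
$$\Lambda_{j+1}-\Lambda_j=q_{j+1}\big(e^{j-u+\alpha}(1+1/j)^2-1\big).$$
This is at least $q_{j+1}$ for $j\ge u+1$, and at most $-q_{j+1}/2$ for $j\le u-4$. If $|k-u|>6$, then some $k'=u+O(1)$ satisfies $\Lambda_k-\Lambda_{k'}\ge C^{-1}u\Delta$. But (17) with $r=0$ gives $R\le\Lambda_{k'}+O(\Delta)$, contradicting (18). So $|k-u|\le6$ for small $\rho$.

**Convergence of the direction.** Pass to a subsequence along which $e^{k-u}\to\lambda>0$, and let
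$$F(r)=\lambda\,\mathbb E_Pe^{-r}+\mathbb E_Qe^r.$$
As in Appendix A, $F$ has a unique affine minimizer $r^*$, whose slope is $(\Sigma_++\Sigma_-)^{-1}\delta$. Comparing (18) with (17) at $r^*$, and using (16), gives
$$\limsup F_k(r_\rho)\le F(r^*).$$

The coefficients of $r_\rho$ are bounded. Otherwise, along a further subsequence, $r_\rho\to+\infty$ or $r_\rho\to-\infty$ on a nonempty open set, and Fatou's lemma gives $F_k(r_\rho)\to\infty$.

Since $k\phi_k(z)\to e^z$ locally uniformly, Fatou's lemma shows that every limit point of $r_\rho$ minimizes $F$, and so equals $r^*$. The slope of $r^*$ does not depend on $\lambda$. Thus the direction of the score converges to the AUC-optimal one along the whole sequence.

**Existence of minimizers.** For small $\rho$, the closed set $\{R_\rho\le\inf R_\rho+\rho^2\}$ is bounded. If not, we could choose scores in these sets with coefficient norm above $1000^u$ along a sequence $\rho\to0$. This contradicts $k=u+O(1)$ and the boundedness of $r_\rho$. So the minimum is attained.

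**The $f$-function.** We have $\inf R_\rho\le V(\rho)$, and the choice $r=0$ in (17) is a constant score. With (18), this gives $V(\rho)=\Lambda_k+O(\Delta)$ for some $k=u+O(1)$. By (16), the decay exponent is $\alpha$.

When $\alpha=1$, both parts of the loss are bounded by $\zeta(2)$, and $\Lambda_k\sim\zeta(2)\rho$. Hence $\underline L(\pi)\sim\zeta(2)\pi$. Substituting into the definition of the $f$-function gives $f^\pi(t)=\zeta(2)\pi(1-t)+o(\pi)$. ∎
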